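# Logical Queries over Unary Counting Views: Decidability on Finite Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** First order logic over unary conjunctive views is decidable, by a theorem of Bailey, Dong and To, and it becomes undecidable when the views may use inequality or negation. We study views that count. Our main result is that satisfiability over finite databases remains decidable when conjunctive views are combined with unary views defined by arbitrary formulas whose quantifiers all count modulo an integer. These formulas may use negation, equality, any number of variables and any nesting of different moduli. As in the original language, the query on top of the views has no equality. In particular, Trakhtenbrot's theorem fails when the ordinary quantifiers are replaced by modular ones. We then classify unary views that count up to a threshold $t$ and modulo $m$. Conjunctive bodies give a decidable language exactly when $t\le 1$, and arbitrary bodies exactly when $t=0$. The decision procedure rests on a computable, though not elementary, bound on the size of models.

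**Keywords:** finite satisfiability, unary view, conjunctive query, modular counting, decidability, containment.

## 1. Introduction

A view summarises a database, and many summaries are counts. Counting, however, is hard to accommodate in a decidable query language. A language that can follow a cycle of joins and can also say "at most one" is able to describe a grid. The usual way to keep counting decidable is therefore to restrict the number of variables, or the order in which they are used.

Bailey, Dong and To [1] proposed a different kind of restriction. They let a first order query see the database only through unary views, and asked which view definitions keep satisfiability decidable. Conjunctive views do, giving the language UCV. Views with inequality or negation do not [1, 2].

This paper answers their question for views that count with finite memory. The answer contains a large decidable case: if a view counts modulo an integer, its body needs no syntactic restriction at all.

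### 1.1 Informal Statement of the Problem

Consider two views over a binary relation $E$:

$$V_1(x)\leftarrow E(x,y),\,E(y,z),\,E(z,x),$$

$$V_2(x)\leftarrow \#\bigl\{y : y\ne x,\ \neg E(x,y),\ 3\text{ divides }\#\{z: E(x,z),E(z,y)\}\bigr\}\text{ is odd}.$$

The first is conjunctive. The second uses inequality, negation, a cyclic join and two nested moduli. We want to decide whether a sentence such as $\forall x\,(V_1(x)\wedge V_2(x))$ holds in some finite database.

Conditions on individual elements now interact globally. For example, no graph with an odd number of vertices has all in-degrees odd and all out-degrees even. So it is not enough to supply each element with its own witnesses.

### 1.2 Contributions

All results concern finite structures without built-in relations such as an order.

- **Modular logic is decidable.** For every $m$, the logic with Boolean connectives, equality and only quantifiers that count modulo $m$ has a decidable satisfiability problem (Corollary 4.4). For a prime power this follows from the standard polynomial method. For other moduli, such as $6$, that method does not apply, and we give a new construction.
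- **It can be used to define unary views.** Equality-free first order logic over unary conjunctive views and unary modular views is decidable, even when views are defined over earlier views (Corollary 4.2). To our knowledge this is new already for $m=2$.
- **The boundary is exact.** For unary views that count up to a threshold and modulo an integer, we determine which thresholds give a decidable language (Theorem 5.1).

### 1.3 Paper Outline

Section 2 gives preliminaries and Section 3 defines the language. Section 4 proves decidability, and Section 5 gives the classification. Sections 6 and 7 treat applications and expressive power. Section 8 discusses related work, and Section 9 concludes.

## 2. Preliminaries

### 2.1 Structures

Vocabularies are finite and relational, and structures are finite. We use one letter for a structure and its universe. A model of a sentence must be non-empty, but auxiliary structures may be empty. The substructure of $A$ induced by $T$ is written $A|T$. Paths and balls refer to the *Gaifman graph*, which joins two elements when they occur in a common tuple.

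Let $U\subseteq A$. A structure $D$ *extends* $A|U$ if $U\subseteq D$ and $D|U=A|U$. In that case $A\oplus_U D$ is the union of $A$ and a copy of $D$ that meets $A$ exactly in $U$. We say that $D$ is *attached at* $U$. We write $n\cdot_U D$ for $n$ copies of $D$ glued along $U$.

A *folding* is a homomorphism $h:D\to A$ that maps each $D|\{a\}$ isomorphically onto $A|\{h(a)\}$. Let $\mathcal E_A(T)$ be the class of extensions of $A|T$ that have a folding into $A$ fixing $T$ pointwise. This class contains $A$ and $A|T$. If $U\subseteq T$, $D\in\mathcal E_A(T)$ and $D'\in\mathcal E_A(U)$, then clearly

$$D\in\mathcal E_A(U),\qquad D\oplus_U D'\in\mathcal E_A(T),\qquad \mathcal E_D(T)\subseteq\mathcal E_A(T).$$

### 2.2 Modular logic

Let $m\ge2$. The formulas of $\mathrm{MOD}_m$ are built from relational atoms, equalities and *true*, using Boolean connectives and quantifiers $\exists^r x$ for $0\le r<m$. The formula $\exists^r x\,\phi$ says that the number of witnesses is congruent to $r$ modulo $m$. The ordinary quantifiers are not available.

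A formula with several moduli can be written in $\mathrm{MOD}_m$, where $m$ is their least common multiple. Tuples can also be counted. For instance, the number of pairs $(y,z)$ satisfying $\phi$ is congruent to $\sum_r r\cdot|\{y:\exists^r z\,\phi\}|$.

We write $(A,\bar a)\equiv^m_k(B,\bar b)$ if the two tuples satisfy the same $\mathrm{MOD}_m$ formulas of quantifier rank at most $k$. The equivalence classes are the *$k$-types*. We drop the superscript when it is $m$, and we use a set in place of a tuple that enumerates it.

**Lemma 2.1.** *Given a vocabulary and numbers $m,k,n$, one can compute a finite list of formulas of rank at most $k$ that contains a definition of every $k$-type of $n$-tuples. If $(A,\bar a)\equiv_{k+1}(B,\bar b)$, then each $k$-type is realised by equally many extensions $\bar ac$ in $A$ and $\bar bc$ in $B$, modulo $m$.*

*Proof.* By induction on $k$, list the Boolean combinations of atoms and of formulas $\exists^r x_{n+1}\psi$, where $\psi$ is on the list for $k-1$ and $n+1$. Up to equivalence, this covers all formulas of rank at most $k$. Both claims follow. ∎

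**Lemma 2.2.** *Suppose that a cyclic group of order divisible by $m$ acts on $B$ by automorphisms, fixes $X$ pointwise and acts freely on $B\setminus X$. Then $B$ and $B|X$ satisfy the same $\mathrm{MOD}_m$ formulas with parameters in $X$.*

*Proof.* Use induction on the formula. The witnesses outside $X$ form a union of orbits, so their number is divisible by $m$. ∎

The next lemma is the polynomial method of circuit complexity [6, 17].

**Lemma 2.3.** *Let $q$ be a power of a prime $p$. From a formula $\phi(\bar x)$ of $\mathrm{MOD}_q$ one can compute a number $d$ with the following property. Whenever $A\models\phi(\bar a)$, some set $X$ consisting of $\bar a$ and at most $d$ further elements satisfies $A|X\models\phi(\bar a)$.*

*Proof.* Take a variable $\xi_c$ for each $c\in A$. For each subformula $\psi$ and tuple $\bar b$ we construct a polynomial $P_{\psi,\bar b}$ over $\mathbb F_p$. At the characteristic vector of any $X\supseteq\bar b$, its value will be the truth value of $\psi(\bar b)$ in $A|X$.

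Atoms give constants, negation gives $1-P$, and conjunction gives a product. For $\exists^r z\,\psi$, the term $\xi_cP_{\psi,\bar bc}$ equals $1$ if $c$ is a witness in $A|X$ and $0$ otherwise. If there are $N$ witnesses, the $i$th elementary symmetric polynomial in these terms equals $\binom Ni$. By Lucas' theorem,

$$\binom{N+q-1-r}{q-1}=\sum_{i<q}\binom{q-1-r}{q-1-i}\binom Ni$$

equals $1$ in $\mathbb F_p$ if $N\equiv r\pmod q$, and $0$ otherwise. A quantifier thus turns a degree bound $d'$ into $(q-1)(d'+1)$. Let $d$ be the resulting bound for $\phi$.

In $P_{\phi,\bar a}$, set the variables of $\bar a$ to $1$ and make the result multilinear. This polynomial is non-zero, since $A\models\phi(\bar a)$. Choose a monomial of it that is minimal under inclusion, and let $X$ consist of $\bar a$ and the elements of that monomial. The value at $X$ is the coefficient of the monomial, so $A|X\models\phi(\bar a)$. ∎

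## 3. Definition of First Order Unary Counting View Logic

A *view* is a formula with no free variable other than $x$. It is *conjunctive* if it is an existentially quantified conjunction of relational atoms. It is *modular* if it belongs to $\mathrm{MOD}_m$.

A sentence of $\mathrm{UCV}[m]$ over a vocabulary $\sigma$ has two parts:

1. a list of views $V_1,\dots,V_n$, where each $V_i$ is a conjunctive or modular view over $\sigma\cup\{V_1,\dots,V_{i-1}\}$;
2. an equality-free first order sentence over the unary symbols $V_1,\dots,V_n$.

It is evaluated on a $\sigma$-structure by expanding the definitions. With only conjunctive views over $\sigma$, this is the language UCV of [1].

A sentence is *flat* if all its views are over $\sigma$. Any sentence can be made flat as follows. Introduce a base relation $P_i$ for each $V_i$, use it in place of $V_i$ in later views, and add the conjunct $\forall x\,(P_i(x)\leftrightarrow V_i(x))$. Here $P_i(x)$ is itself a view. This does not change the sizes of models.

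## 4. Decidability of UCV[m] Queries

Our main theorem is a bounded model property.

**Theorem 4.1.** *From $m$ and a sentence $\phi$ of $\mathrm{UCV}[m]$ one can compute a number $N$ such that, if $\phi$ has a finite model, then it has one with at most $N$ elements.*

**Corollary 4.2.** *Finite satisfiability of $\mathrm{UCV}[m]$ is decidable, with $m$ as part of the input.*

The proof relies on a theorem about modular logic alone.

**Theorem 4.3 (Compression).** *There is a computable function $f$ with the following property. For every finite $\sigma$-structure $A$ and every $S\subseteq A$ with $|S|\le n$, there is $B\in\mathcal E_A(S)$ with $|B|\le f(\sigma,m,k,n)$ and $(B,S)\equiv^m_k(A,S)$.*

Taking $S$ to be a single element gives the next result.

**Corollary 4.4.** *Finite satisfiability of $\mathrm{MOD}_m$ is decidable, with $m$ as part of the input.*

Section 4.1 splits a type into separate pieces. Section 4.2 proves Theorem 4.3, and Section 4.3 proves Theorem 4.1.

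### 4.1 Local types and profiles

Let $T$ be a finite set. A *$T$-formula* is a $\mathrm{MOD}_m$ formula whose relational atoms may contain elements of $T$ as constants. It is evaluated in structures $A\supseteq T$, with **all variables ranging over $A\setminus T$**.

Every count over $A$ splits into a count over $T$ and a count over $A\setminus T$. Hence, for $\bar a$ outside $T$, the $k$-type of $(T,\bar a)$ carries the same information as the $T$-formulas of rank at most $k$ that hold at $\bar a$.

The *connected* $T$-formulas are defined inductively:

- an atom containing a variable is connected;
- if $\theta_1,\dots,\theta_n$ are connected ($n\ge0$), $z$ is free in each of them, and $r\neq0$, then $\exists^r z\,(\theta_1\wedge\dots\wedge\theta_n)$ is connected.

The condition $r\ne0$ ensures that a true connected formula has witnesses.

**Lemma 4.5.** *Every $T$-formula of rank at most $k$ is equivalent to a Boolean combination of variable-free atoms and connected $T$-formulas of rank at most $k$, with no new free variables.*

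*Proof.* Use induction. Consider $\exists^r z\,\psi$, where $\psi$ is already in this form. Let $\theta_1,\dots,\theta_n$ be the constituents of $\psi$ in which $z$ is free, and distinguish cases by the truth values of the others.

In each case the truth value of $\psi$ is an integer linear combination of products of the truth values of the $\theta_i$. So the number of witnesses is an integer linear combination of the numbers $|\{z:\bigwedge_{i\in I}\theta_i\}|$. Modulo $m$, each of these is determined by the connected formulas $\exists^{r'}z\bigwedge_{i\in I}\theta_i$ with $r'\ne0$. ∎

**Lemma 4.6.** *Let $\theta$ be a connected $T$-formula of rank at most $k$ with at least one free variable. Let $\bar a$ assign values to exactly its free variables. Measure distances in the Gaifman graph of $A$ with $T$ removed, and let $Z$ be the set of elements at distance less than $2^k$ from some entry of $\bar a$.*

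1. *If $A\models\theta(\bar a)$, then the entries of $\bar a$ are pairwise at distance at most $2^k$, and every constant of $\theta$ shares a tuple with an element of $Z$.*
2. *If $T\cup Z\subseteq Y\subseteq A$, then $A\models\theta(\bar a)$ iff $A|Y\models\theta(\bar a)$.*

*Proof.* Both claims are clear for atoms. Let $\theta=\exists^r z\bigwedge_i\theta_i$. Every free variable of $\theta$ is free, together with $z$, in some $\theta_i$. By induction, every witness $c$, in $A$ or in $A|Y$, lies within distance $2^{k-1}$ of every entry of $\bar a$. Consequently $Z$ contains all elements at distance less than $2^{k-1}$ from $\bar ac$.

If $\theta(\bar a)$ holds, a witness exists, and claim 1 follows by induction. Claim 2 for the $\theta_i$ shows that $A$ and $A|Y$ have the same witnesses. ∎

For $a\in A\setminus T$, the *local type* $\mathrm{loc}_k(A,T,a)$ is the set of connected $T$-formulas of rank at most $k$, with exactly the free variable $x$, that hold at $a$. Its *support* is the set of constants occurring in it. It is *full* if its support is $T$.

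For $k\ge1$, the *profile* $\mathrm{pr}_k(A,T)$ is a vector over $\mathbb Z_m$. For each local type of rank $k-1$, it records how many elements of $A\setminus T$ have that type. The *full profile* $\kappa_k(A,T)$ is its restriction to the full types. For $k=0$ both vectors are zero.

**Lemma 4.7.**

1. *The $k$-type of $(T,a)$ determines $\mathrm{loc}_k(A,T,a)$. Conversely, it is determined by this local type together with the $k$-type of $T$.*
2. *$(A,T)\equiv_k(B,T)$ iff $A|T=B|T$ and $\mathrm{pr}_k(A,T)=\mathrm{pr}_k(B,T)$.*
3. *Let $U\subseteq T\subseteq A$ and $C=A\oplus_U D$. Elements of $A\setminus T$ have the same local type over $T$ in $C$ as in $A$. For $a\in D\setminus U$ we have $\mathrm{loc}_k(C,T,a)=\mathrm{loc}_k(D,U,a)$. Hence*
$$\mathrm{pr}_k(C,T)=\mathrm{pr}_k(A,T)+\mathrm{pr}_k(D,U).$$
4. *For $j\le k$, the vector $\kappa_j(A,T)$ is obtained from $\kappa_k(A,T)$ by summing coordinates.*

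*Proof.* Claim 1 follows from Lemma 4.5.

In claim 2, the forward direction follows from claim 1 and Lemma 2.1. For the converse, a connected sentence of rank at most $k$ counts the elements whose local type of rank $k-1$ contains certain formulas. So the profile determines its truth, and Lemma 4.5 applies.

For claim 3, apply Lemma 4.6(2) with $Y=A$ and with $Y=T\cup D$. In the second case, Lemma 4.6(1) shows that no true formula mentions a constant of $T\setminus U$.

For claim 4, note that a local type is full whenever its restriction to a lower rank is full. ∎

In particular, for fixed $k$ and $T$ there are finitely many local types and profiles. The following proposition is the central step.

**Proposition 4.8 (Reconstruction).** *If $A|T=B|T$ and $\kappa_k(A,U)=\kappa_k(B,U)$ for every $U\subseteq T$, then $(A,T)\equiv_k(B,T)$.*

Plain inclusion–exclusion does not prove this. When a constant is forgotten, it becomes an ordinary element through which other constants can be reached, so a local type may gain support. The proof exploits the fact that such routes are longer.

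*Proof.* The case $k=0$ is trivial. Assume the hypothesis for $k+1$. By Lemma 4.7(4) and induction, $(A,T)\equiv_k(B,T)$. All local types below have rank $k$. Put

$$\delta=\mathrm{pr}_{k+1}(A,T)-\mathrm{pr}_{k+1}(B,T).$$

By Lemma 4.7(2), it suffices to derive a contradiction from $\delta\ne0$.

*Restriction.* Call $C$ *admissible* if $(C,T)\equiv_k(A,T)$. By Lemma 4.7(1), in admissible structures the local type $s$ of an element over $T$ determines its local type $\mathrm{res}_U(s)$ over any $U\subseteq T$. The elements of $T\setminus U$ have the same local types over $U$ in $A$ and in $B$. So for every type $s$ with support $U$, the hypothesis gives

$$\sum_{s':\ \mathrm{res}_U(s')=s}\delta(s')=0.\tag{1}$$

*Realisations.* Let $\delta(s)\neq0$, and let $U$ be the support of $s$. A *realisation* of $s$ is a pair $(D,a)$ such that $D$ extends $A|U$ and $\mathrm{loc}_k(D,U,a)=s$. One exists: take an element of type $s$ in $A$ or $B$, and delete $T\setminus U$.

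For any realisation, the structure $A\oplus_U(m\cdot_U D)$ is admissible by Lemma 4.7(2,3). In it, the first copy of $a$ has local type $s$ over every $W$ with $U\subseteq W\subseteq T$. Therefore

$$\mathrm{res}_W(s)=s\quad\text{whenever }W\text{ contains the support of }s.\tag{2}$$

*Weights.* Given a realisation and $u\in U$, let $\ell_u$ be the length of a shortest path in $D$ from $a$ to $u$ with no inner vertex in $U$. Lemma 4.6(1) gives $1\le\ell_u\le2^k$. Put $\beta=|T|+1$, and define the weight of the realisation as $\sum_{u\in U}\beta^{-\ell_u}$. Only finitely many weights are possible. Let $w(s)$ be the least weight of a realisation of $s$.

*The contradiction.* Choose $s$ with $\delta(s)\ne0$ and $w(s)$ maximal, and let $U$ be its support. By (1) and (2), there is $s'\ne s$ with $\delta(s')\ne0$ and $\mathrm{res}_U(s')=s$. By (2) again, the support $U'$ of $s'$ is not contained in $U$.

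Take a realisation $(D,a)$ of $s'$ of least weight, with lengths $\ell_u$ for $u\in U'$. Put $e=\min\{\ell_u:u\in U'\setminus U\}$ and $C=A\oplus_{U'}(m\cdot_{U'}D)$. The structure $C$ is admissible and $\mathrm{res}_U(s')=s$, so $(C,a)$ is a realisation of $s$.

Consider a path in $C$ from $a$ to some $u\in U$, with no inner vertex in $U$. It stays in the copy of $D$ containing $a$ until it first meets $U'$, say at $v$. If $v=u$, its length is at least $\ell_u$. Otherwise $v\in U'\setminus U$, and its length is at least $e+1$. Hence

$$w(s)\le\sum_{u\in U\cap U'}\beta^{-\ell_u}+|U|\,\beta^{-e-1}<\sum_{u\in U\cap U'}\beta^{-\ell_u}+\beta^{-e}\le w(s').$$

This contradicts the choice of $s$. ∎

### 4.2 Proof of the compression theorem

We use induction on $k$, for all $n$ at once, and write $f(k,n)$ for $f(\sigma,m,k,n)$. For $k=0$, take $B=A|S$. Now assume the theorem for $k$, and let $A$ and $S$ be given.

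Fix a prime $p$ dividing $m$. Write $m=qm'$, where $q$ is a power of $p$ and $p\nmid m'$. We first construct a bounded structure $B_p$ whose profile of rank $k+1$ is correct modulo $q$:

$$A\xrightarrow{\ \texttt{label}\ }A^+\xrightarrow{\ \texttt{select}\ }A^+|X\xrightarrow{\ \texttt{repair}\ }B_p.$$

The first procedure records the counts modulo $m'$ as new relations. Only one prime is then left, so the second procedure can pass to a small substructure. The recorded counts need no longer be true there. The third procedure makes them true again, using attachments that counting modulo $q$ cannot see.

*The procedure* `label`.

The *label* of $U\subseteq A$ is the vector $\lambda(A,U)=\kappa_k(A,U)\bmod m'$. Naming constants by their positions, we also speak of the label of a tuple of distinct elements. Expand $A$ to $A^+$ by adding, for each length and each possible label, the relation consisting of the tuples with that label. For length zero this is a truth value, which substructures inherit. We use the notation $B^+$ likewise for any structure $B$.

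A label is determined by the $k$-type of its tuple, so the number of new symbols of each arity is computably bounded. In a formula of rank $j$ with $n$ free variables, a new atom of arity above $n+j$ repeats a variable and is false. Thus only finitely many symbols matter at a time, and Section 2.2 applies.

**Subproperty 4.9 (Correctness of `label`).** *Let $A$ and $B$ be any structures with $(A^+,T)\equiv^q_j(B^+,T)$.*

1. *If $j\le k+1$, then $\mathrm{pr}_j(A,T)\equiv\mathrm{pr}_j(B,T)\pmod q$.*
2. *If $j\le k$, then $(A,T)\equiv^m_j(B,T)$.*

*Proof.* We use induction on $j$, for all $A$, $B$ and $T$. The case $j=0$ is clear.

Let $j\geq1$. By claim 2 for $j-1$, the $\equiv^q_{j-1}$-class of $(T,a)$ in the expansion determines the local type of $a$ of rank $j-1$. Lemma 2.1, with modulus $q$, now gives claim 1.

For claim 2, apply claim 1 to each $U\subseteq T$. This shows that $\kappa_j(A,U)$ and $\kappa_j(B,U)$ agree modulo $q$. They also agree modulo $m'$, by Lemma 4.7(4), because $U$ has the same label in both structures. So they are equal, and Proposition 4.8 applies. ∎

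*The procedure* `select`.

Apply Lemma 2.3 to a formula that defines the $\equiv^q_{k+1}$-class of $(A^+,S)$. We obtain $X\supseteq S$ with

$$(A^+|X,S)\equiv^q_{k+1}(A^+,S).\tag{3}$$

By Lemma 2.1, $|X|\le n'$ for a number $n'$ computable from $\sigma,m,k,n$. We take one such number for all primes dividing $m$.

*The procedure* `repair`.

Choose $\varepsilon\in\{1,\dots,m\}$ with $\varepsilon\equiv0\pmod q$ and $\varepsilon\equiv1\pmod{m'}$. For $D\in\mathcal E_A(X)$, put $\widehat D=\varepsilon\cdot_X D$. Rotating the copies is an automorphism of $\widehat D$, and hence of $\widehat D^+$. Lemma 2.2, with modulus $q$, gives

$$(\widehat D^+,X)\equiv^q_j(\widehat D^+|X,X)\quad\text{for all }j.\tag{4}$$

**Subproperty 4.10 (Correctness of `repair`).** *There is $D\in\mathcal E_A(X)$ with $|D|\le f(k,n')$ and $\widehat D^+|X=A^+|X$.*

*Proof.* For $U\subseteq X$, let $L_U=\{\lambda(D,U):D\in\mathcal E_A(U)\}$. For each $v\in L_U$, fix $D_{U,v}\in\mathcal E_A(U)$ in which $U$ has label $v$. The product $L=\prod_{U\subseteq X}L_U$ is finite.

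For $\bar v=(v_U)\in L$, form $D_{\bar v}\in\mathcal E_A(X)$ by attaching $D_{U,v_U}$ to $A|X$ at $U$, for every $U$. Define

$$\Phi:L\to L,\qquad\Phi(\bar v)=\bigl(\lambda(\widehat{D_{\bar v}},U)\bigr)_{U\subseteq X}.$$

We claim that $\Phi$ is injective. Suppose $\Phi(\bar v)=\Phi(\bar v')$. Then the expansions of $\widehat{D_{\bar v}}$ and $\widehat{D_{\bar v'}}$ induce the same structure on $X$. By (4) and Subproperty 4.9(2), $X$ has the same $k$-type in $\widehat{D_{\bar v}}$ and $\widehat{D_{\bar v'}}$. Lemma 4.7(2,3) and $\varepsilon\equiv1\pmod{m'}$ now give

$$\sum_{W\subseteq X}\mathrm{pr}_k(D_{W,v_W},W)\equiv\sum_{W\subseteq X}\mathrm{pr}_k(D_{W,v'_W},W)\pmod{m'}.$$

If $\bar v\ne\bar v'$, take a maximal $U$ with $v_U\ne v'_U$, and compare the coordinates with support exactly $U$. Only terms with $W\supseteq U$ contribute, and those with $W\supsetneq U$ are the same on both sides. What remains is $v_U=v'_U$, a contradiction.

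Since $L$ is finite, $\Phi$ is also surjective. The family $(\lambda(A,U))_U$ belongs to $L$, because $A\in\mathcal E_A(U)$ for all $U$. So some $D_{\bar v}$ produces the required labels.

Finally, apply the induction hypothesis to $(D_{\bar v},X)$. It gives $D\in\mathcal E_A(X)$ with $|D|\le f(k,n')$ and $(D,X)\equiv_k(D_{\bar v},X)$. By Lemma 4.7(2,3), $(\widehat D,X)\equiv_k(\widehat{D_{\bar v}},X)$. Hence $\widehat D$ gives the subsets of $X$ the same labels. ∎

Put $B_p=\widehat D$. By (3) and (4), $(B_p^+,S)\equiv^q_{k+1}(A^+,S)$. By Subproperty 4.9(1), the profiles $\mathrm{pr}_{k+1}(B_p,S)$ and $\mathrm{pr}_{k+1}(A,S)$ agree modulo $q$.

It remains to combine the primes. For each $p$, choose $\eta_p\in\{1,\dots,m\}$ with $\eta_p\equiv1\pmod q$ and $\eta_p\equiv0\pmod{m'}$. Let $B$ consist of $\eta_p$ copies of each $B_p$, all glued along $S$. Then $B\in\mathcal E_A(S)$, and

$$\mathrm{pr}_{k+1}(B,S)=\sum_p\eta_p\,\mathrm{pr}_{k+1}(B_p,S)=\mathrm{pr}_{k+1}(A,S).$$

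Thus $(B,S)\equiv_{k+1}(A,S)$, and we may take $f(k+1,n)=m^3f(k,n')$. This proves Theorem 4.3. ∎

### 4.3 Proof of the bounded model theorem

Compression may create elements of new types, provided their number is divisible by $m$. A universal quantifier would notice them. We therefore use compressed structures only as building blocks, and glue them so that every element receives a type from the original model.

Let $\phi$ be flat, with a finite model $A$. Choose $k\ge1$ bounding the rank of its modular views and the number of variables of its conjunctive views. Put $\rho=2^k$.

The *point profile* of an element $a$ of a $\sigma$-structure $C$ is $\mu(C,a)=\kappa_k(C,\{a\})$, with the constant $a$ given a fixed name.

**Lemma 4.11.**

1. *$\mu(C\oplus_{\{a\}}D,a)=\mu(C,a)+\mu(D,a)$.*
2. *$\mu(C,a)$ depends only on the substructure induced by the ball of radius $\rho$ around $a$.*
3. *Suppose $C|\{a\}\cong D|\{b\}$ and $\mu(C,a)=\mu(D,b)$. Then $\mathrm{loc}_k(C,\emptyset,a)=\mathrm{loc}_k(D,\emptyset,b)$. If moreover $\mathrm{pr}_k(C,\emptyset)=\mathrm{pr}_k(D,\emptyset)$, then $(C,a)\equiv_k(D,b)$.*
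4. *For $u,v\in C$, the value $\mu(C\oplus_{\{u\}}D,v)$ depends on $D$ only through $\mu(D,u)$.*

*Proof.* Claim 1 is a case of Lemma 4.7(3).

For claim 2, use Lemma 4.6. An element with a full local type of rank $k-1$ over $\{a\}$ lies within distance $2^{k-1}$ of $a$. The local type of any element at that distance can be evaluated inside the ball.

The second part of claim 3 is Proposition 4.8 for a singleton, since $\kappa_k(C,\emptyset)=\mathrm{pr}_k(C,\emptyset)$. For the first part, replace each structure by $m$ disjoint copies of itself. This changes no point profile and no local type over $\emptyset$. It makes both profiles over $\emptyset$ zero, so the second part applies.

For claim 4, let $D$ and $D'$ have the same point profile at $u$. Adding $m-1$ disjoint copies to each changes none of the point profiles concerned, by claim 2. By claim 3, it achieves $(D,u)\equiv_k(D',u)$. Lemma 4.7(2,3) then shows that $\{u,v\}$ has the same $k$-type after either attachment. ∎

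We construct the new model by four procedures, and then prove it correct.

*The procedure* `colour`.

Call a conjunctive query $Q(x)$ *rooted* if every variable is linked to $x$ by a chain of atoms. The *colour* of $a\in A$ consists of:

- the isomorphism type of $A|\{a\}$;
- the point profile $\mu(A,a)$;
- the set of rooted queries with at most $k$ variables that hold at $a$.

Recording all small queries, and not only the views, follows [1]. Let $\Theta$ be the set of colours that occur; its size is computably bounded. For $\tau\in\Theta$, write $\mu_\tau$ and $\mathcal Q_\tau$ for its last two components, and $n_\tau$ for the number of elements of colour $\tau$.

A *block* is a $\sigma$-structure $K$ with a colouring $\chi:K\to\Theta$ and a colour-preserving folding into $A$. In particular, $A$ is a block.

We need to know how much a block will contribute to the point profile of each of its elements. Let $M_\tau$ be the set of all point profiles $\mu(C,a)$ where $C|\{a\}$ is as prescribed by $\tau$. By Lemma 4.11(1), it is a finite abelian group of exponent dividing $m$. For each $g\in M_\tau$, fix a pointed structure $P_{\tau,g}$ of this kind with point profile $g$.

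A *charge* on $K$ is a function $\gamma$ with $\gamma(u)\in M_{\chi(u)}$ for all $u\in K$. For $v\in K$, form $K_{\gamma,v}$ by attaching to $K$, at every $u\ne v$, a structure with point profile $\mu_{\chi(u)}-\gamma(u)$. This attachment stands for what the rest of the model must supply at $u$. Define a new charge by

$$F(\gamma)(v)=\mu(K_{\gamma,v},v).$$

By Lemma 4.11(4), the choice of attachments does not matter.

**Lemma 4.12.** *On every block $K$, the map $F$ has exactly one fixed point $\gamma_K$. The value $\gamma_K(v)$ is determined by the $k\rho$-type of $v$ in the coloured block, by a rule that does not depend on $K$. Moreover, $\gamma_A(a)=\mu_{\chi(a)}$ for all $a\in A$.*

*Proof.* Given $\gamma$, we build pointed structures $W_i(v)$ with point profile $F^i(\gamma)(v)$. Let $W_0(v)=P_{\chi(v),\gamma(v)}$. To obtain $W_{i+1}(v)$, take $K$ pointed at $v$. At each $u\ne v$, attach $P_{\chi(u),\mu_{\chi(u)}}$ and $m-1$ copies of $W_i(u)$.

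By induction, the ball of radius $i$ around the point of $W_i(v)$ does not depend on $\gamma$. So $F^\rho$ is constant, by Lemma 4.11(2), and its value is the unique fixed point of $F$.

For the second claim, build $K_{\gamma,v}$ from the fixed structures $P_{\tau,g}$, and represent $\chi$ and $\gamma$ by unary relations on $K$. The elements of $K_{\gamma,v}$ can be named by pairs $(u,i)$, with $u\in K$ and $i$ in a fixed finite set. The existence of $(u,i)$, and every atom about such pairs, is a quantifier-free condition on the first coordinates and $v$. A count over pairs is a sum over $i$ of counts over $K$.

Hence formulas of rank $k$ about $(K_{\gamma,v},v)$ translate into formulas of rank $k$ about $(K,\chi,\gamma,v)$. So $F(\gamma)$ is definable from $\gamma$ with rank $k$, uniformly in $K$. Starting from $\gamma=0$ and substituting $\rho$ times defines $\gamma_K$ with rank $k\rho$.

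Finally, on $A$ the charge $a\mapsto\mu_{\chi(a)}$ calls for no attachments, so it is a fixed point. ∎

*The procedure* `compress`.

Expand $A$ by unary relations for the colours, and apply Theorem 4.3 with rank $k\rho+1$. Foldings preserve one-element substructures, so the resulting structures are blocks.

First take $S=\emptyset$. By Lemmas 2.1 and 4.12, we get a block $K_0$ with

$$\sum_{v\in K_0,\ \chi(v)=\tau}\gamma_{K_0}(v)=n_\tau\mu_\tau\quad\text{for all }\tau\in\Theta.\tag{5}$$

Next, for each $\tau$, choose $a_\tau\in A$ of colour $\tau$. Let $S$ consist of $a_\tau$ and one match at $a_\tau$ of each query in $\mathcal Q_\tau$. We get a block $K_\tau$ in which $a_\tau$ satisfies all of $\mathcal Q_\tau$, and for which $\gamma_{K_\tau}(a_\tau)=\mu_\tau$. All these blocks have computably bounded size.

*The procedure* `wire`.

A *plan* is a finite bipartite multigraph with coloured *nodes* on one side and copies of blocks on the other. A copy of a block has one edge for each of its elements, and that edge leads to a node of the same colour. We require:

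- **(a)** at a node of colour $\tau$, the values $\gamma_K(u)$ of the incident edges sum to $\mu_\tau$;
- **(b)** every node of colour $\tau$ is joined to the element $a_\tau$ of a copy of $K_\tau$;
- **(c)** for each $\tau\in\Theta$, the number of nodes of colour $\tau$ is positive and congruent to $n_\tau$ modulo $m$.

To obtain a plan, take one copy of $K_0$ and $m$ copies of each $K_\tau$. Create $n'_\tau$ nodes of colour $\tau$, where $1\le n'_\tau\le m$ and $n'_\tau\equiv n_\tau\pmod m$. Call one of them the *hub*. Join each of the others to $a_\tau$ in its own copy of $K_\tau$. Join all remaining block elements of colour $\tau$ to the hub.

Conditions (b) and (c) hold, and (a) holds away from the hubs. By (5), the total over all edges of colour $\tau$ is $n_\tau\mu_\tau$, since $m$ copies of a block contribute zero. The hub therefore receives $n_\tau\mu_\tau-(n'_\tau-1)\mu_\tau=\mu_\tau$, as required.

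*The procedure* `lift`.

We now remove short cycles without disturbing (c). Given a plan with edge set $E$, replace each vertex by one copy for each $z\in\mathbb Z_{m+1}^E$. If an edge $e$ joins a node $v$ to a block $K$, join $(v,z)$ to $(K,z+\mathbf 1_e)$ for every $z$. The result is again a plan, because $(m+1)^{|E|}\equiv1\pmod m$.

A cycle in the new plan projects to a closed walk without backtracking in the old one. This walk crosses each edge a net number of times divisible by $m+1$. So it contains a cycle but is not itself a cycle, where a pair of parallel edges counts as a cycle. Thus the girth increases, unless it is already infinite. Repeat the step until the girth exceeds $4\rho+2$.

Let $B$ be the structure on the nodes of the final plan, obtained by placing each block on the nodes joined to it. The size of $B$ is computably bounded. By the girth condition, each block embeds in $B$ and two blocks share at most one node. Moreover, the nodes within $\rho$ blocks of a given node induce a tree of blocks glued at single elements.

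**Subproperty 4.13 (Point profiles).** *If a node $v$ has colour $\tau$, then $\mu(B,v)=\mu_\tau$.*

*Proof.* For each block $K$ of the plan and each node $u$ of $K$, we define pointed structures $Y_i(K,u)$. Let $Y_0(K,u)=P_{\chi(u),\gamma_K(u)}$. To obtain $Y_{i+1}(K,u)$, take a copy of $K$ pointed at $u$. At each $u'\ne u$, attach $Y_i(K',u')$ for every other block $K'$ containing $u'$.

By induction, $Y_i(K,u)$ has point profile $\gamma_K(u)$. Indeed, by (a) the attachments at $u'$ have total point profile $\mu_{\chi(u')}-\gamma_K(u')$, and $\gamma_K$ is a fixed point of $F$.

Glue the structures $Y_\rho(K,v)$ at their points, for all $K$ containing $v$. By (a), the result has point profile $\mu_\tau$. Its ball of radius $\rho$ is isomorphic to the ball of radius $\rho$ around $v$ in $B$. Lemma 4.11(2) completes the proof. ∎

**Subproperty 4.14 (Conjunctive queries).** *A rooted query with at most $k$ variables holds at a node $v$ of colour $\tau$ iff it belongs to $\mathcal Q_\tau$.*

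*Proof.* The queries of $\mathcal Q_\tau$ hold at $v$ by (b). For the converse, let $Q$ hold at $v$, and use induction on the number of variables. Identifying variables only strengthens a query, so we may assume that the match is injective.

The match lies in the tree of blocks around $v$. Hence $Q$ is a conjunction of atoms about $x$ alone and of rooted queries $Q_K$, one for the branch through each block $K$ containing $v$. These conjuncts share only $x$.

Fix $K$, with its folding $h$. For each $u\ne v$ in $K$ that the match uses, the part of the match beyond $u$ is a rooted query with fewer variables that holds at $u$. By induction it belongs to $\mathcal Q_{\chi(u)}$, and so it holds at $h(u)$ in $A$. Together with $h$, these matches give a match of $Q_K$ at $h(v)$. Thus $Q_K\in\mathcal Q_\tau$.

The atoms about $x$ alone are fixed by the colour. So all conjuncts of $Q$ hold at $a_\tau$, and $Q\in\mathcal Q_\tau$. ∎

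We can now finish. By Subproperty 4.13 and the first part of Lemma 4.11(3), elements of $A$ and $B$ with the same colour have the same local type over $\emptyset$. Condition (c) then gives $\mathrm{pr}_k(B,\emptyset)=\mathrm{pr}_k(A,\emptyset)$. By the second part of Lemma 4.11(3), elements with the same colour satisfy the same modular views.

A conjunctive view is a conjunction of a rooted query and of sentences $\exists y\,Q(y)$ with $Q$ rooted. Both structures realise exactly the colours in $\Theta$. So, by Subproperty 4.14, elements with the same colour also satisfy the same conjunctive views.

Thus the same combinations of views are realised in $A$ and in $B$. The truth of an equality-free first order sentence over unary symbols depends only on which combinations are realised. Hence $B\models\phi$, and Theorem 4.1 is proved. ∎

## 5. Extending the View Definitions

We now ask what else a view may report about its number of matches. For $t\ge0$ and $m\ge1$, write $i\sim_{t,m}j$ if $i=j$, or if $i,j\ge t$ and $i\equiv j\pmod m$. These relations are exactly the congruences of finite index on $(\mathbb N,+)$, so they describe all counters with finite memory.

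A *$(t,m)$-view* has the form

$$V(x)\leftarrow\#\{\bar y:\text{body}\}\in Z,$$

where $Z$ is a union of classes of $\sim_{t,m}$. Ordinary projection is the case $(t,m)=(1,1)$. An *arbitrary* body is built from atoms and equalities by Boolean connectives and further tests of the same kind, with any number of free variables.

**Theorem 5.1.** *Fix $t\ge0$ and $m\ge1$, and consider finite satisfiability of equality-free first order sentences over unary $(t,m)$-views.*

1. *For bodies that are conjunctions of relational atoms, the problem is decidable iff $t\le1$.*
2. *For conjunctive bodies with inequalities, for conjunctive bodies with safe negation, and for arbitrary bodies, it is decidable iff $t=0$.*

*Proof.* If $t=0$, every view is modular. If $t=1$ and the body is conjunctive, the view is a Boolean combination of a conjunctive view and modular views. In both cases Corollary 4.2 applies.

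For the negative claims we use a theorem of Gurevich and Koryakov [10] (see also [8]). It states that the domino systems that tile some torus are recursively inseparable from those that do not tile $\mathbb N\times\mathbb N$.

When $t\ge1$, ordinary conjunctive views are available. Take binary relations $R$ (right) and $N$ (north), and a unary relation for each tile. We can say that every element carries exactly one tile, that no edge joins incompatible tiles, and that every element satisfies

$$V(x)\leftarrow R(x,y),\,N(x,z),\,N(y,w),\,R(z,w).$$

It remains to enforce

$$R(x,y)\wedge N(x,z)\wedge N(y,w)\rightarrow R(z,w).\tag{6}$$

With safe negation, say that the view of violations of (6) is empty. With inequality, or with $t\ge2$, say instead that no element has two $R$-successors or two $N$-successors. Together with $\forall x\,V(x)$, this implies (6).

A tiled torus is a finite model of the resulting sentence. Conversely, any model yields a tiling of $\mathbb N\times\mathbb N$. Start with an infinite $R$-walk, and repeatedly choose an $N$-successor of each entry. By (6), every new row is again an $R$-walk. A decision procedure would therefore separate the two sets of domino systems. ∎

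For ordinary projection, undecidability with inequality and with negation is due to [1] and [2] respectively.

The arity of the views cannot be raised either. Unless $(t,m)=(0,1)$, a binary view can copy a binary base relation, and Trakhtenbrot's theorem [8] applies.

## 6. Applications

### 6.1 Containment and Equivalence

The views must be unary, but the queries being compared need not be.

**Corollary 6.1.** *Let $\phi\in\mathrm{UCV}[m]$. Let $\psi_1(\bar x)$ and $\psi_2(\bar x)$ be $\mathrm{MOD}_m$ formulas of any arity over the base relations and views of $\phi$. It is decidable whether $\psi_1$ is contained in $\psi_2$ on all finite models of $\phi$.*

*Proof.* Take a new relation $W$. Let the view $V$ say that the number of tuples satisfying $W(\bar x)\wedge\psi_1\wedge\neg\psi_2$ is $1$ modulo $m$. If $V$ holds, there is a counterexample to containment. Conversely, given a counterexample, let $W$ contain just that tuple. So containment fails iff $\phi\wedge\exists x\,V(x)$ has a finite model. ∎

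The constraints in $\phi$ may include the unary conjunctive view containment dependencies of [1].

### 6.2 Aggregate Expressions

Consider tables with entries in $\mathbb Z_m$, all indexed by one finite unordered set. Build expressions by the grammar

$$e::=R(\bar x)\ \mid\ [x=y]\ \mid\ g(e_1,\dots,e_n)\ \mid\ \textstyle\sum_x e,$$

where $g:\mathbb Z_m^n\to\mathbb Z_m$ is any function. This covers matrix products and tensor contractions, interleaved with arbitrary entrywise operations.

**Corollary 6.2.** *It is decidable whether two such expressions agree on all tables over all finite non-empty index sets.*

*Proof.* Represent each table by relations for its binary digits, reading the value modulo $m$. By induction on $e$, each statement $e=r$ is a $\mathrm{MOD}_m$ formula. Now apply Corollary 6.1. ∎

If sums saturate at a positive maximum instead of wrapping around, they define the existential quantifier, and the problem becomes undecidable.

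## 7. Expressive Power of the UCV[m] Language

Boolean combinations of earlier views are modular views. Hence $\mathrm{UCV}[m]$ can nest existential positive formulas and negations of formulas with one free variable. It therefore expresses every sentence of the unary negation fragment [19]. The inclusion is strict, since the size of the universe modulo $m$ is not first order definable.

The following limitation explains why the grid of Section 5 cannot be described. To *add $m$ twins* of $a\in A$, extend $A$ to $B$ by $m$ new elements. Let $h:B\to A$ send them to $a$ and fix everything else. Put a tuple in a relation of $B$ iff its image under $h$ is in that relation of $A$.

**Proposition 7.1.** *Adding $m$ twins of an element does not change the truth of any $\mathrm{UCV}[m]$ sentence.*

*Proof.* We show, along the list of views, that each view holds at $b$ in $B$ iff it holds at $h(b)$ in $A$. For a conjunctive view, use the homomorphisms $h$ and $A\hookrightarrow B$. For a modular view and $b\in A$, rotate the twins and apply Lemma 2.2. For a twin, use the automorphism that exchanges it with $a$. ∎

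Consequently the language cannot say that a binary relation is a function.

## 8. Related Work

The framework is that of Bailey, Dong and To [1]. Two ideas in Section 4.3 come from their proof: recording all small conjunctive queries, and assembling witnesses along a graph of large girth. Their language was later subsumed by the unary negation fragment [19] and the guarded negation fragment [3], both 2-EXPTIME-complete. These are fragments of first order logic and cannot count modulo an integer.

The closest decidability results with modular counting restrict the use of variables. Benedikt, Kostylev and Tan [7] treat two-variable logic with ultimately periodic counting. Kojelis [12] treats the fluted fragment with periodic counting. He also shows that threshold counting makes finite satisfiability of the three-variable adjacent fragment undecidable. The two decidable logics allow thresholds, which ours does not, but they do not allow arbitrary joins. Hella and Kuusisto [11] show that the one-dimensional fragment is undecidable. There, blocks of ordinary quantifiers leave at most one variable free. Theorem 5.1 shows that unary views of this shape become decidable when the blocks count modulo $m$.

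Logic with only modular quantifiers was studied on ordered words by Straubing, Thérien and Thomas [18]. For one prime, modular quantifiers are closely tied to counts of small patterns. This is developed by Kolaitis and Kopparty [13] on random graphs, and by Lichter, Pago and Seppelt [14] for homomorphism counts. The independence of rooted subgraph counts in [13] is the nearest precedent we know for Subproperty 4.10.

Several of our tools are standard. Lemma 4.5 adapts Behmann's method of pushing quantifiers inwards [5]. Locality for modular quantifiers goes back to Nurmonen [15]. Cancellation by automorphisms is used, for example, by Faben and Jerrum [9]. The procedure `lift` is the usual homology cover, and the map $F$ resembles message passing on trees [16].

There is also a link with circuit complexity. Suppose $A$ satisfies a $\mathrm{MOD}_m$ sentence and no proper induced substructure does. Evaluating the sentence on substructures then computes the conjunction of $|A|$ bits by a modular circuit of constant depth and polynomial size. Such circuits are conjectured not to exist for large inputs (see [4]). An effective form of that conjecture would give Corollary 4.4, but we know of no proof when $m$ is not a prime power. Our argument neither uses nor proves it, because the small model need not be a substructure of the given one.

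## 9. Summary and Further Work

Over finite databases, equality-free first order logic over unary views stays decidable when conjunctive views are combined with arbitrary modular ones. Negation and inequality in a view cause undecidability only when its quantifiers can tell zero from every positive number. Table 1 summarises the classification.

**Table 1. Finite satisfiability of equality-free first order queries over $(t,m)$-views.**

| View definitions | $t=0$ | $t=1$ | $t\ge2$ |
|---|---|---|---|
| Unary, conjunctive body | Decidable | Decidable ([1] for $m=1$) | Undecidable |
| Unary, with $\ne$ or $\neg$ | Decidable | Undecidable [1, 2] | Undecidable |
| Unary, arbitrary body | Decidable | Undecidable | Undecidable |
| Binary | Undecidable for $m\ge2$ | Undecidable | Undecidable |

We have not determined the complexity. Our bound is not elementary, because the proof enumerates types and iterates covers. It would be interesting to know whether $\mathrm{MOD}_6$ has models of elementary size. A second question is whether the construction extends from single elements to guarded tuples, which would add modular quantifiers to the guarded negation fragment.
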